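\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\sP}{{\mathscr P}}
\newcommand{\sX}{{\mathscr X}}
\newcommand{\sY}{{\mathscr Y}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\newcommand{\Hrelu}{\sH_{\mathrm{relu}}}
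\newcommand{\HNN}{\sH_{\mathrm{NN}}}
\newcommand{\Hpos}{\sH_{\mathrm{pos}}}
\newcommand{\Htr}{\sH_{\mathrm{tr}}}
\newcommand{\lstar}{\ell^{\star}_{\rho}}

\title{Adversarial Calibration without Symmetry:\\ A Zero or One-Third Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{finer} proved that the supremum-based $\rho$-margin loss is \emph{$\sH$-calibrated} for adversarially robust classification whenever the hypothesis set $\sH$ is symmetric. We determine how much of this guarantee survives without symmetry, allowing arbitrary continuous surrogates. For every compact $\sH$, the best bound that a continuous loss can guarantee on the conditional excess adversarial risk of its minimizers is either $0$ or exactly $1/3$, and a topological criterion decides which. One explicit loss guarantees $1/3$ for all hypothesis sets. In particular, ReLU-based models with bias bound $G>0$ admit a calibrated continuous loss if and only if $G$ exceeds the perturbation radius. We also show that the compact sets for which calibration is attainable but uniform calibration is not are nowhere dense, and we construct smooth generalized linear models for which the best H\"older exponent of a calibrated supremum-based loss is any prescribed number in $(0,1)$.
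\end{abstract}

\section{Introduction}
\label{sec:intro}

An accurate classifier can often be made to err by a very small change of its input \citep{szegedy}. The \emph{adversarial $0/1$ loss} accounts for this by counting a prediction as correct only if it is correct on a whole ball of radius $\gamma$ around the input. Training algorithms replace this discontinuous loss with a continuous surrogate \citep{madry,trades}. A minimal requirement on the surrogate is \emph{$\sH$-calibration} \citep{steinwart}: at each single input, minimizing it over the hypothesis set $\sH$ should also minimize the adversarial loss.

\citet{bao} began the study of this property for linear models. \citet{afmmz} treated generalized linear models and one-layer networks under a \emph{uniform} notion of calibration. They also proved that no continuous margin-based loss is $\sH$-consistent for linear models, although calibrated ones exist. \citet{finer}, the work closest to ours, adopted the weaker \emph{non-uniform} notion and showed that the supremum-based $\rho$-margin loss is calibrated for every \emph{symmetric} $\sH$, that is, every $\sH$ closed under negation. For ReLU-based models, which are not symmetric, they replaced the earlier assumption of an unbounded bias by a finite bound $G>1+\gamma$.

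For the family of all measurable functions, adversarial calibration and consistency have since been characterized by \citet{meunier} and \citet{fnw}. For restricted families, \citet{bounds} and \citet{mao} proved quantitative $\sH$-consistency bounds. Two restrictions are common to this literature. First, its positive results assume either that $\sH$ is symmetric or that, at every input, each label is robustly predicted by some hypothesis. Sign constraints on the weights, a small bias, or a trust region around a pretrained model can violate both assumptions. Second, its negative calibration results concern particular shapes of loss, such as convex or sigmoid losses. They leave open the possibility that a better designed loss always works.

\medskip
\noindent\textbf{Our Contributions.}
We rule out that possibility and find exactly what can be achieved. The \emph{defect} of a loss is the largest conditional excess adversarial risk of its conditional minimizers, so that calibration means defect $0$. An input is \emph{critical} if exactly one label can be robustly predicted there, while both can be at arbitrarily close inputs. For compact $\sH$, our main result (Theorem~\ref{thm:law}) is
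\[
\min_{\ell\text{ continuous}}\ (\text{defect of $\ell$ on $\sH$})=
\begin{cases}
1/3&\text{if $\sH$ has a critical input,}\\
0&\text{otherwise.}
\end{cases}
\]
The minimum includes losses designed with full knowledge of $\sH$, and the formula holds for any number of classes. To our knowledge, this is the first calibration lower bound that covers all continuous adversarial surrogates. It shows that the condition $G>1+\gamma$ can be improved to $G>\gamma$ and no further (Corollary~\ref{cor:relu}).

The value $1/3$ is attained by a single loss that does not depend on $\sH$ and remains calibrated for all symmetric sets (Theorem~\ref{thm:universal}). In contrast, the worst-case defect of every continuous non-increasing supremum-based loss is $1$ (Theorem~\ref{thm:sup-negative}). We then characterize, in terms of Hausdorff measure, the hypothesis sets for which a reshaped $\rho$-margin loss of given regularity is calibrated (Theorem~\ref{thm:frostman}). This yields smooth models for which calibrated supremum-based losses exist but none is Lipschitz (Theorem~\ref{thm:cantor}). Finally, we show that passing from uniform to non-uniform calibration is necessary for linear models, but helps only on a nowhere dense family of hypothesis sets (Theorem~\ref{thm:uniform}).

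\section{Preliminaries}
\label{sec:prelim}

Our notation mostly follows \citet{finer}. Let $d\ge2$ and $\gamma\in(0,1)$. The input space $\sX$ is the closed Euclidean unit ball of $\Rset^d$, and $\sY=\{-1,+1\}$. A hypothesis set $\sH$ is a non-empty set of real functions on the closed ball of radius $1+\gamma$. We call $\sH$ \emph{compact} if its elements are continuous and it is compact for the supremum norm.

A \emph{loss} is any function $\ell\colon\sH\times\sX\times\sY\to\Rset_+$. It is \emph{continuous} if $(f,\bx)\mapsto\ell(f,\bx,y)$ is continuous for each $y$. On a compact $\sH$, and for continuous $\phi\colon\Rset\to\Rset_+$, examples are the margin-based loss $\phi(yf(\bx))$, the supremum-based loss
\[
\tilde\phi(f,\bx,y)=\sup_{\|\bx'-\bx\|\le\gamma}\phi(yf(\bx')),
\]
and the \textsc{trades} loss of \citet{trades}. For $\rho>0$, the \emph{$\rho$-margin loss} is $\phi_\rho=1-h_\rho$, where $h_\rho(t)=\min\{1,(t)_+/\rho\}$ and $(t)_+=\max\{t,0\}$.

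For $\eta\in[0,1]$, we write $p_{+1}=\eta$ and $p_{-1}=1-\eta$. The \emph{inner risk}, its infimum and its excess are
\[
\cC_\ell(f,\bx,\eta)=\sum_{y}p_y\,\ell(f,\bx,y),\qquad
\cC^*_\ell(\bx,\eta)=\inf_{f\in\sH}\cC_\ell(f,\bx,\eta),\qquad
\Delta\cC_\ell=\cC_\ell-\cC^*_\ell.
\]
The target loss is always the adversarial $0/1$ loss $\ell_\gamma$, recalled in Section~\ref{sec:robust}. We refer to $\Delta\cC_{\ell_\gamma}(f,\bx,\eta)$ as the \emph{regret} of $f$.

\begin{definition}[$\sH$-Calibration; \citealp{steinwart}]
A loss $\ell$ is \emph{$\sH$-calibrated} if for all $\epsilon>0$, $\bx\in\sX$ and $\eta\in[0,1]$ there is $\delta>0$ such that every $f\in\sH$ with $\Delta\cC_\ell(f,\bx,\eta)<\delta$ has regret less than $\epsilon$. It is \emph{uniformly $\sH$-calibrated} if $\delta$ can be chosen independently of $\bx$ and $\eta$.
\end{definition}

\begin{definition}[Calibration defect]
The \emph{defect} of $\ell$ at $(\bx,\eta)$ is
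\[
\D_{\ell,\sH}(\bx,\eta)=\lim_{\delta\downarrow0}\ \sup\big\{\Delta\cC_{\ell_\gamma}(f,\bx,\eta)\colon f\in\sH,\ \Delta\cC_\ell(f,\bx,\eta)<\delta\big\}.
\]
The defect of $\ell$ on $\sH$ is $\D_{\ell,\sH}=\sup_{\bx,\eta}\D_{\ell,\sH}(\bx,\eta)\in[0,1]$.
\end{definition}

Thus $\ell$ is $\sH$-calibrated exactly when $\D_{\ell,\sH}=0$. We say that the \emph{near-minimizers} at $(\bx,\eta)$ have a property if, for some $\delta>0$, every $f\in\sH$ with $\Delta\cC_\ell(f,\bx,\eta)<\delta$ has it.

\section{Adversarially Robust Classification}
\label{sec:robust}

Define the \emph{robust margin} of $f$ and the \emph{optimal margin} of $\sH$ for the label $y$ by
\[
m_y(f,\bx)=\inf_{\|\bx'-\bx\|\le\gamma}yf(\bx'),\qquad M_y(\bx)=\sup_{f\in\sH}m_y(f,\bx).
\]
The adversarial $0/1$ loss is $\ell_\gamma(f,\bx,y)=\mathbf 1_{m_y(f,\bx)\le0}$. We call $f$ \emph{$y$-robust} at $\bx$ if $m_y(f,\bx)>0$. This holds for at most one label; if it holds for neither, $f$ is \emph{non-robust} at $\bx$. Let $\sX_y=\{\bx\in\sX\colon M_y(\bx)>0\}$. With $p^*=\max\{p_y\colon\bx\in\sX_y\}$ and $\max\emptyset=0$, we have $\cC^*_{\ell_\gamma}(\bx,\eta)=1-p^*$ and
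\begin{equation}
\label{eq:regret}
\Delta\cC_{\ell_\gamma}(f,\bx,\eta)=
\begin{cases}
p^*-p_y&\text{if $f$ is $y$-robust at $\bx$,}\\
p^*&\text{if $f$ is non-robust at $\bx$.}
\end{cases}
\end{equation}
Following \citet{finer}, an input in $\sX_{+1}\cap\sX_{-1}$ is \emph{distinguishing}, and $\sH$ is \emph{regular} if it has such an input.

\begin{definition}[Critical input]
An input is \emph{critical} for $\sH$ if it lies in exactly one of $\sX_{+1}$ and $\sX_{-1}$ and is a limit of distinguishing inputs.
\end{definition}

A symmetric set has $M_{+1}=M_{-1}$ and hence no critical input. The next lemma collects the consequences of compactness that we need.

\begin{lemma}
\label{lem:compact}
Let $\sH$ be compact and $\ell$ continuous. Then $m_y$, $M_y$ and $\Delta\cC_\ell$ are continuous, $\sX_y$ is open in $\sX$, and $\cC_{\ell_\gamma}$ is upper semicontinuous in $(f,\bx,\eta)$. Moreover, $\D_{\ell,\sH}(\bx,\eta)$ is the largest regret of a minimizer of $\cC_\ell(\cdot,\bx,\eta)$ over $\sH$.
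\end{lemma}
\begin{proof}
Maximizing or minimizing a jointly continuous function over a fixed compact set preserves continuity. Hence $m_y$, $M_y$ and $\cC^*_\ell$ are continuous. The sets $\{m_y>0\}$ are therefore open, and $\cC_{\ell_\gamma}=1-\sum_yp_y\mathbf 1_{m_y>0}$ is upper semicontinuous. Now take $f_n$ with $\Delta\cC_\ell(f_n,\bx,\eta)\to0$ whose regrets tend to $\D_{\ell,\sH}(\bx,\eta)$. A limit point of $(f_n)$ is a minimizer with at least that regret, and by definition no minimizer has more.
\end{proof}

We will apply our results to the following compact sets. The first three are those of \citet{finer}, with finite parameter bounds.
\begin{itemize}
\item Linear models: $\Hlin=\{\bx\mapsto\bw\cdot\bx\colon\|\bw\|=1\}$.
\item Generalized linear models: $\sH_g=\{\bx\mapsto g(\bw\cdot\bx)+b\colon\|\bw\|=1,\ |b|\le G\}$, with $g$ continuous and non-decreasing. We write $\Hrelu$ when $g=(\cdot)_+$.
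\item One-layer networks: $\HNN=\{\bx\mapsto\sum_{j=1}^nu_j(\bw_j\cdot\bx)_+\colon\|\bu\|_1\le\Lambda,\ \|\bw_j\|\le W\}$.
\item Non-negative weights: $\Hpos=\{\bx\mapsto\bw\cdot\bx\colon\|\bw\|=1,\ w_i\ge0\text{ for all }i\}$.
\item A trust region around a unit vector $\bw_0$: $\Htr=\{\bx\mapsto\bw\cdot\bx\colon\|\bw-\bw_0\|\le R\}$.
\end{itemize}
We write $\sH+c=\{f+c\colon f\in\sH\}$. Since $g$ is non-decreasing, the optimal margins of $\sH_g$ are
\begin{equation}
\label{eq:Mg}
M_{+1}(\bx)=G+g(\|\bx\|-\gamma),\qquad M_{-1}(\bx)=G-g(\gamma-\|\bx\|).
\end{equation}

\section{\texorpdfstring{$\sH$}{H}-Calibration Analysis}
\label{sec:calibration}

Our lower and upper bounds are both expressed by the function
\[
\tau(\eta)=\min\{\eta,\ 1-\eta,\ |1-2\eta|\},
\]
whose maximum $1/3$ is reached at $\eta=1/3$ and $\eta=2/3$.

\subsection{Negative results}

\subsubsection{Continuous losses}

The known arguments against convex losses fix an input and take $\eta=1/2$. We fix $\eta\ne1/2$ and move the input instead. At a critical input, the less likely label may be the only one available, and then it must be predicted. Nearby, the more likely label becomes available, but the minimizers of a continuous loss cannot switch to it at once. This stability of minimizers is the principle behind the maximum theorem of \citet{berge}.

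\begin{theorem}
\label{thm:lower}
Let $\sH$ be any hypothesis set with a critical input $\bx_0\in\sX_y$, and let $\ell$ satisfy
\begin{equation}
\label{eq:equi}
\lim_{\bx\to\bx_0}\ \sup_{f\in\sH,\,z\in\sY}|\ell(f,\bx,z)-\ell(f,\bx_0,z)|=0.
\end{equation}
Then, for every $\eta$ with $p_y\le1/2$, there is an input $\bx$ with $\D_{\ell,\sH}(\bx,\eta)\ge\tau(\eta)$. In particular, $\D_{\ell,\sH}\ge1/3$.
\end{theorem}
\begin{proof}
Here $\tau(\eta)=\min\{p_y,1-2p_y\}$. Suppose that $\D_{\ell,\sH}(\bx_0,\eta)<p_y$, since otherwise we may take $\bx=\bx_0$. As $\bx_0\notin\sX_{-y}$, every hypothesis that is not $y$-robust at $\bx_0$ has regret $p_y$ there. Hence there is $\delta>0$ such that
\[
\Delta\cC_\ell(f,\bx_0,\eta)<\delta\implies m_y(f,\bx_0)>0.
\]
Choose a distinguishing $\bx$ with $\|\bx-\bx_0\|\le\gamma$ at which the supremum in \eqref{eq:equi} is at most $\delta/3$. Then $\cC_\ell$ and $\cC^*_\ell$ each change by at most $\delta/3$ between $\bx_0$ and $\bx$. If $\Delta\cC_\ell(f,\bx,\eta)<\delta/3$, it follows that $\Delta\cC_\ell(f,\bx_0,\eta)<\delta$, so $yf(\bx)\ge m_y(f,\bx_0)>0$. Such an $f$ is not $(-y)$-robust at $\bx$. By \eqref{eq:regret}, its regret at $\bx$ is at least $p_{-y}-p_y=1-2p_y$.
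\end{proof}

By uniform continuity, condition \eqref{eq:equi} holds for every continuous loss on a compact set. The theorem therefore applies to several simple families.

\begin{corollary}
\label{cor:examples}
Each of the following sets has a critical input, so that every continuous loss has defect at least $1/3$ on it:
\begin{enumerate}
\item $\Hrelu$, for $0<G\le\gamma$;
\item $\Hlin+c$, for $0<|c|<1-\gamma$, and $\HNN+c$, for $0<|c|<\Lambda W(1-\gamma)$;
\item $\Hpos$, for $\gamma<1/\sqrt2$;
\item $\Htr$, for $\gamma<R<1$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:lower} allows the loss to depend freely on $\bx$, and it may exhibit a failure only at $\bx_0$ itself. For losses of the usual kind, the next result gives a failure on a set of positive volume. It covers all continuous margin-based and supremum-based losses on $\Hpos$, because the range of $f\in\Hpos$ on the ball around $\bx$ is $[f(\bx)-\gamma,f(\bx)+\gamma]$.

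\begin{theorem}
\label{thm:open}
Let $\gamma<1/\sqrt2$ and $\ell(f,\bx,y)=\Phi_y(f(\bx))$, where $\Phi_{+1},\Phi_{-1}\colon\Rset\to\Rset_+$ are continuous. Then $\D_{\ell,\Hpos}(\bx,1/3)\ge1/3$ for all $\bx$ in a non-empty open set.
\end{theorem}

Corollary~\ref{cor:examples} and Theorem~\ref{thm:open} are proved in Appendix~\ref{app:examples}. There we also check, on $\Hrelu$, that the bound $1/3$ persists if a zero margin is counted as correct.

\subsubsection{Supremum-based losses}

We call $\phi\colon\Rset\to\Rset_+$ a \emph{ramp} if it is continuous, non-increasing, constant on $(-\infty,0]$, and satisfies $\phi(t)<\phi(0)$ for all $t>0$. The $\rho$-margin loss is an example. The ramps are exactly the losses to which the theorem of \citet[Section~4.2.2]{finer} extends, and a critical input makes them fail as badly as possible.

\begin{theorem}
\label{thm:sup-negative}
Let $\phi\colon\Rset\to\Rset_+$ be continuous and non-increasing.
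\begin{enumerate}
\item If $\phi$ is a ramp, then $\tilde\phi$ is calibrated for every symmetric set, and has defect $1$ on every compact set with a critical input.
\item If $\phi$ is not a ramp, then for every $\epsilon>0$ there is a compact symmetric set on which $\tilde\phi$ has defect at least $1-\epsilon$.
\end{enumerate}
In both cases, $\sup_{\sH}\D_{\tilde\phi,\sH}=1$.
\end{theorem}

The proof is in Appendix~\ref{app:sup-negative}.

\subsection{Positive results}

\subsubsection{Continuous losses}

To match Theorem~\ref{thm:lower}, we add to the supremum-based $\rho$-margin loss a penalty for being robustly wrong:
\begin{equation}
\label{eq:lstar}
\lstar(f,\bx,y)=2\,\tilde\phi_\rho(f,\bx,y)+\big(1-\tilde\phi_\rho(f,\bx,-y)\big).
\end{equation}
Once the margin exceeds $\rho$, a robustly correct prediction costs $0$ and a robustly wrong one costs $3$. A non-robust prediction costs $2$, and so plays the role of the reject option of \citet{chow}. Up to an additive constant, \eqref{eq:lstar} is also the label-noise correction of \citet{natarajan} with flip rate $1/3$, applied to $\tilde\phi_\rho$, although no labels are flipped here.

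\begin{theorem}
\label{thm:universal}
For every $\rho>0$, every hypothesis set $\sH$, and all $\bx$ and $\eta$,
\[
\D_{\lstar,\sH}(\bx,\eta)\le\tau(\eta)\le1/3.
\]
If $\sH$ is symmetric, then $\lstar$ is $\sH$-calibrated.
\end{theorem}

Applying Theorem~\ref{thm:lower} to a set of Corollary~\ref{cor:examples} and to its negative shows that the bound $\tau(\eta)$ is optimal for every $\eta$ simultaneously. The weights $2$ and $1$ in \eqref{eq:lstar} are forced, in the following sense.

\begin{proposition}
\label{prop:forced}
Let $\ell$ be a continuous loss defined on all continuous functions, with $\D_{\ell,\sH}\le1/3$ for every set $\sH$ of two such functions. If $f$ is continuous and $y$-robust at $\bx$, then
\[
\ell(0,\bx,y)-\ell(f,\bx,y)=2\big(\ell(f,\bx,-y)-\ell(0,\bx,-y)\big)>0.
\]
\end{proposition}

We can now state the main result, which shows that critical inputs are the only obstruction to calibration.

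\begin{theorem}[Zero or one-third law]
\label{thm:law}
Let $\sH$ be compact. The minimum of $\D_{\ell,\sH}$ over all continuous losses $\ell$ is attained. It equals $1/3$ if $\sH$ has a critical input, and $0$ otherwise.
\end{theorem}

The calibrated loss in the second case is a rescaled $\tilde\phi_\rho$ whose parameter $\rho$ is the smallest positive optimal margin at $\bx$. It builds on the known fact that a fixed $\rho$ works when both optimal margins exceed it everywhere \citep[see][]{afmmz,mao}. For the ReLU-based models, where \citet[Section~4.2.1]{finer} assume $G>1+\gamma$, we obtain the exact threshold.

\begin{corollary}
\label{cor:relu}
If $0<G\le\gamma$, the least defect of a continuous loss on $\Hrelu$ is $1/3$. If $G>\gamma$, then for every $\rho\in(\gamma,G]$ the margin-based loss $\phi_\rho$ is uniformly $\Hrelu$-calibrated, with $(1-\gamma/\rho)\,\Delta\cC_{\ell_\gamma}\le\Delta\cC_{\phi_\rho}$.
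\end{corollary}

These four results are proved in Appendix~\ref{app:positive}, where Theorem~\ref{thm:law} is also extended to any finite number of classes, with the same constant.

\subsubsection{Supremum-based losses}

The calibrated loss of Theorem~\ref{thm:law} depends explicitly on $\bx$. We next ask when it is enough to reshape $\phi_\rho$ into another ramp. The answer depends on the closed set of \emph{balanced levels}
\[
Z_\sH=\{t\ge0\colon t\text{ is not strictly between }M_{+1}(\bx)\text{ and }M_{-1}(\bx)\text{ for any distinguishing }\bx\}.
\]
A symmetric set has $Z_\sH=[0,\infty)$. Below, \emph{$\alpha$-H\"older} means $\alpha$-H\"older on every bounded interval, with $\alpha\in(0,1]$.

\begin{theorem}
\label{thm:frostman}
Let $\sH$ be any hypothesis set.
\begin{enumerate}
\item There is a ramp $\phi$ such that $\tilde\phi$ is $\sH$-calibrated if and only if $Z_\sH\cap[0,t]$ is uncountable for every $t>0$.
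\item There is an $\alpha$-H\"older ramp with this property if and only if $Z_\sH\cap[0,t]$ has positive $\alpha$-dimensional Hausdorff measure for every $t>0$.
\end{enumerate}
\end{theorem}

Fractal sets of balanced levels already occur for smooth generalized linear models. For the models in the next theorem, the resulting restriction applies to all supremum-based losses: $\phi$ need not be a ramp, or even monotone.

\begin{theorem}
\label{thm:cantor}
Let $G=0$ and $\alpha_0\in(0,1)$. For each of the following statements, there is a non-decreasing $C^\infty$ function $g$ such that $\sH_g$ has no critical input and the statement holds.
\begin{enumerate}
\item No continuous $\phi$ makes $\tilde\phi$ $\sH_g$-calibrated.
\item Some $\alpha$-H\"older $\phi$ makes $\tilde\phi$ $\sH_g$-calibrated if and only if $\alpha\le\alpha_0$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:frostman}.

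\subsection{Uniform calibration}

\citet{finer} attribute their treatment of bounded parameters to the use of non-uniform calibration. The next theorem shows how much that relaxation can gain. We equip the family of compact hypothesis sets with the Hausdorff distance induced by the supremum norm. As in that work, we consider regular sets, which form an open subfamily.

\begin{theorem}
\label{thm:uniform}
The following hold.
\begin{enumerate}
\item Let $\sH$ be compact, with every input distinguishing. Then $\tilde\phi_\rho$ is uniformly $\sH$-calibrated for all small $\rho$, and every continuous $\sH$-calibrated loss is uniformly $\sH$-calibrated.
\item The regular compact sets that admit a calibrated continuous loss, but no uniformly calibrated continuous loss, form a nowhere dense family.
\item $\Hlin$ belongs to that family.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. It shows that the nowhere density in Part~2 is within regular sets, which is the sense intended in the abstract and in Section~\ref{sec:intro}. The characterization of $\sH_g$-calibrated losses by \citet[Section~4.2.1]{finer} assumes $g(1+\gamma)<G$ and $g(-1-\gamma)>-G$. By \eqref{eq:Mg}, every input is then distinguishing, so Part~1 upgrades that characterization to uniform calibration, with $G$ still finite.

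\section{\texorpdfstring{$\sH$}{H}-consistency}
\label{sec:consistency}

For a distribution $\sP$ on $\sX\times\sY$, let $\eta_\sP(\bx)=\sP(Y=1\mid X=\bx)$, $\cR_\ell(f)=\E[\ell(f,X,Y)]$ and $\cR^*_{\ell}=\inf_{f\in\sH}\cR_\ell(f)$. The \emph{minimizability gap} is $\cM_\ell=\cR^*_\ell-\E[\cC^*_\ell(X,\eta_\sP(X))]\ge0$. The $\sH$-consistency bounds of \citet{bounds} have the form
\begin{equation}
\label{eq:hbound}
\cR_{\ell_\gamma}(f)-\cR^*_{\ell_\gamma}+\cM_{\ell_\gamma}\le\Gamma\big(\cR_\ell(f)-\cR^*_\ell+\cM_\ell\big),
\end{equation}
and are usually sought with $\Gamma(0)=0$. A critical input excludes this, even under bounded label noise. We say that $\sP$ has \emph{noise at most $\nu$} if $\min\{\eta_\sP,1-\eta_\sP\}\le\nu$ almost surely.

\begin{theorem}
\label{thm:consistency}
Let $\sH$ be compact.
\begin{enumerate}
\item Suppose that $\sH$ has a critical input, $\ell$ is continuous and $\nu\in(0,1/3]$. Then there are a distribution with noise at most $\nu$ and $\cM_\ell=\cM_{\ell_\gamma}=0$, and a minimizer $f$ of $\cR_\ell$, such that $\cR_{\ell_\gamma}(f)-\cR^*_{\ell_\gamma}\ge\nu$.
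\item For every distribution with $\cM_{\lstar}=0$ and every sequence $f_n\in\sH$ with $\cR_{\lstar}(f_n)\to\cR^*_{\lstar}$,
\[
\limsup_{n}\cR_{\ell_\gamma}(f_n)-\cR^*_{\ell_\gamma}\le\E[\tau(\eta_\sP(X))].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:consistency}. In the setting of Part~1, any bound \eqref{eq:hbound} valid for all distributions with noise at most $\nu$ has $\Gamma(0)\ge\nu$. For such distributions, the right-hand side in Part~2 is at most $\nu$, so the two parts match.

\section{Conclusion}

For compact hypothesis sets, the symmetry assumption in adversarial calibration can be weakened exactly to the absence of critical inputs. When a critical input is present, every continuous surrogate has defect at least $1/3$, and a simple modification of the supremum-based $\rho$-margin loss achieves this value. Our positive results concern calibration, and consistency when the minimizability gap vanishes. We make no claim about $\lstar$ when that gap is positive, or about the cost of minimizing this non-convex loss.

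\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2021a)]{afmmz}
P.~Awasthi, N.~Frank, A.~Mao, M.~Mohri, and Y.~Zhong.
Calibration and consistency of adversarial surrogate losses.
arXiv:2104.09658, 2021a.

\bibitem[Awasthi et~al.(2021b)]{finer}
P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong.
A finer calibration analysis for adversarial robustness.
arXiv:2105.01550, 2021b.

\bibitem[Awasthi et~al.(2022)]{bounds}
P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong.
$\sH$-consistency estimation error of surrogate loss minimizers.
arXiv:2205.08017, 2022.

\bibitem[Bao et~al.(2020)]{bao}
H.~Bao, C.~Scott, and M.~Sugiyama.
Calibrated surrogate losses for adversarially robust classification.
In \emph{COLT}, 2020.

\bibitem[Berge(1963)]{berge}
C.~Berge. \emph{Topological Spaces}. Oliver and Boyd, 1963.

\bibitem[Chow(1970)]{chow}
C.~K. Chow. On optimum recognition error and reject tradeoff.
\emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.

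\bibitem[Frank and Niles-Weed(2023)]{fnw}
N.~Frank and J.~Niles-Weed.
The adversarial consistency of surrogate risks for binary classification.
In \emph{NeurIPS}, 2023.

\bibitem[Madry et~al.(2018)]{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu.
Towards deep learning models resistant to adversarial attacks.
In \emph{ICLR}, 2018.

\bibitem[Mao et~al.(2023)]{mao}
A.~Mao, M.~Mohri, and Y.~Zhong.
Cross-entropy loss functions: Theoretical analysis and applications.
In \emph{ICML}, 2023.

\bibitem[Mattila(1995)]{mattila}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem[Meunier et~al.(2022)]{meunier}
L.~Meunier, R.~Ettedgui, R.~Pinot, Y.~Chevaleyre, and J.~Atif.
Towards consistency in adversarial classification.
In \emph{NeurIPS}, 2022.

\bibitem[Natarajan et~al.(2013)]{natarajan}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari.
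Learning with noisy labels. In \emph{NIPS}, 2013.

\bibitem[Steinwart(2007)]{steinwart}
I.~Steinwart. How to compare different loss functions and their risks.
\emph{Constructive Approximation}, 26(2):225--287, 2007.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus.
Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\bibitem[Zhang et~al.(2019)]{trades}
H.~Zhang, Y.~Yu, J.~Jiao, E.~P. Xing, L.~El~Ghaoui, and M.~I. Jordan.
Theoretically principled trade-off between robustness and accuracy.
In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Corollary~\ref{cor:examples} and Theorem~\ref{thm:open}}
\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By Theorem~\ref{thm:lower}, it is enough to find a critical input in each case.

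\emph{Part 1.} By \eqref{eq:Mg}, $M_{+1}\ge G>0$ everywhere, and $M_{-1}(\bx)=G-(\gamma-\|\bx\|)_+$ is positive exactly when $\|\bx\|>\gamma-G$. Every input of norm $\gamma-G\in[0,1)$ is critical.

\emph{Part 2.} For $\|\bx\|>\gamma$, both optimal margins equal $L(\|\bx\|-\gamma)$, where $L=1$ for $\Hlin$ and $L=\Lambda W$ for $\HNN$. Indeed, $|f(\bx')|\le L\|\bx'\|$ at the point $\bx'=(1-\gamma/\|\bx\|)\bx$ of the ball, and the value is attained with a single weight vector parallel to $\bx$. Adding $c$ changes $M_y$ to $M_y+yc$. Every input of norm $\gamma+|c|/L<1$ is therefore critical.

\emph{Part 3.} Let $r_+$ and $r_-$ be the norms of the coordinatewise positive and negative parts of $\bx$. When both are non-zero, the Cauchy--Schwarz inequality and the connectedness of $\Hpos$ give
\begin{equation}
\label{eq:range}
\{f(\bx)\colon f\in\Hpos\}=[-r_-,r_+].
\end{equation}
Hence $M_{+1}=r_+-\gamma$ and $M_{-1}=r_--\gamma$. For $a\in(\gamma,\sqrt{1-\gamma^2})$, the input $(a,-\gamma,0,\dots,0)$ is critical.

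\emph{Part 4.} The hypothesis with weight $\bw$ is $y$-robust at $\bx$ exactly when $y\,\bw\cdot\bx>\gamma\|\bw\|$. The available directions $\bw/\|\bw\|$ are those within angle $\arcsin R$ of $\bw_0$. Put $\omega=\arcsin R+\arccos\gamma$, which lies in $(\pi/2,\pi)$ because $\gamma<R<1$. A unit vector at angle $\vartheta$ from $\bw_0$ belongs to $\sX_{+1}$ exactly when $\vartheta<\omega$, and to $\sX_{-1}$ exactly when $\vartheta>\pi-\omega$. It is critical for $\vartheta=\pi-\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $Q=\{(r_+,r_-)\in(0,1)^2\colon r_+^2+r_-^2<1\}$. The map $\bx\mapsto(r_+,r_-)$ is continuous and its image contains $Q$, so it suffices to find a non-empty open subset of $Q$ on which the bound holds.

Let $c(s)=\frac13\Phi_{+1}(s)+\frac23\Phi_{-1}(s)$. By \eqref{eq:range}, minimizing the inner risk amounts to minimizing $c$ over the scores $s\in[-r_-,r_+]$, and a score $s$ is $y$-robust exactly when $ys>\gamma$. Fix $a\in(\gamma,\sqrt{1-\gamma^2})$ and let $v=\min_{[-\gamma,a]}c$. One of the following cases holds.
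\begin{itemize}
\item $c(-\gamma)>v$. Then $c>v$ on $[-\gamma-\epsilon,-\gamma]$ for some $\epsilon>0$. If $r_+>a$ and $\gamma<r_-<\gamma+\epsilon$, the input is distinguishing and no minimizer is $(-1)$-robust. The regret is at least $2/3-1/3$.
\item $c(\gamma)=v$. If $r_-<\gamma<r_+<a$, then $p^*=1/3$ and the non-robust score $\gamma$ is a minimizer. Its regret is $1/3$.
\item $c(-\gamma)=v<c(\gamma)$. Then $\max_{[-\gamma,-\gamma+\epsilon]}c<\min_{[\gamma,\gamma+\epsilon]}c$ for some $\epsilon>0$. If $\gamma-\epsilon<r_-<\gamma<r_+<\gamma+\epsilon$, then $p^*=1/3$ and the score $-r_-$ beats every robust score. Every minimizer has regret $1/3$.
\end{itemize}
Since $a^2+\gamma^2<1$, the conditions on $(r_+,r_-)$ define a non-empty open subset of $Q$ in each case.
\end{proof}

\noindent\textbf{Counting a zero margin as correct.}
Suppose that the target loss is $\mathbf 1_{m_y<0}$ instead. Take $\Hrelu$ with $0<G<\gamma$, a continuous loss, $\eta=1/3$ and $\|\bx_0\|=\gamma-G$. Both labels can now be predicted correctly at $\bx_0$, and any $f$ that is correct for the label $-1$ has $f(\bx_0)=-G$. Thus either some minimizer at $\bx_0$ has regret at least $1/3$, or all minimizers satisfy $f(\bx_0)<0$. In the second case, compactness gives $f(\bx)<0$ for all minimizers at every $\bx$ close to $\bx_0$. If also $\|\bx\|<\gamma-G$, only the label $+1$ can be predicted correctly at $\bx$, and these minimizers have regret $1/3$.

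\subsection{Proof of Theorem~\ref{thm:sup-negative}}
\label{app:sup-negative}

We first compute the defect of a ramp exactly. For a ramp $\phi$, let $h=\phi(0)-\phi$, extended to $\pm\infty$ by its finite limits.

\begin{lemma}
\label{lem:ramp}
For every ramp $\phi$ and every hypothesis set $\sH$,
\[
\D_{\tilde\phi,\sH}=\sup_{\bx\in\sX_{+1}\cap\sX_{-1}}\frac{|h(M_{+1}(\bx))-h(M_{-1}(\bx))|}{h(M_{+1}(\bx))+h(M_{-1}(\bx))},
\]
with $\sup\emptyset=0$. In particular, $\tilde\phi$ is $\sH$-calibrated if and only if $\phi(M_{+1}(\bx))=\phi(M_{-1}(\bx))$ for every distinguishing $\bx$.
\end{lemma}
\begin{proof}
Fix $\bx$ and let $a_y=h(M_y(\bx))$, which is positive exactly when $\bx\in\sX_y$. Since $\phi$ is continuous and non-increasing, $\tilde\phi(f,\bx,y)=\phi(m_y(f,\bx))$, and so
\[
\cC_{\tilde\phi}(f,\bx,\eta)=\phi(0)-\sum_yp_y\,h(m_y(f,\bx)).
\]
At most one term of the sum is non-zero. Non-robust hypotheses have inner risk $\phi(0)$. If $\bx\in\sX_y$, the infimum of the inner risk over $y$-robust hypotheses is $\phi(0)-p_ya_y$.

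If $p^*=0$, all regrets vanish. If $p^*>0$, the near-minimizers are robust, and they have regret $0$ unless $\bx$ is distinguishing. Let $\bx$ be distinguishing, with $a_{+1}\ge a_{-1}$; the other case is symmetric. There are $y$-robust hypotheses of arbitrarily small excess inner risk exactly when $p_ya_y\ge p_{-y}a_{-y}$, and their regret is positive exactly when $p_y<1/2$. Both conditions hold exactly when $y=+1$ and $a_{-1}/(a_{+1}+a_{-1})\le\eta<1/2$. The regret is then $1-2\eta$, which is largest at the left endpoint and equals the stated ratio there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup-negative}]
\emph{Part 1.} A symmetric set has $M_{+1}=M_{-1}$, so Lemma~\ref{lem:ramp} gives calibration. Now let $\sH$ be compact, let $\bx_0\in\sX_y$ be critical, and let $\bx_n\to\bx_0$ be distinguishing. By Lemma~\ref{lem:compact}, $h(M_y(\bx_n))\to h(M_y(\bx_0))>0$ and $h(M_{-y}(\bx_n))\to0$. The ratio in Lemma~\ref{lem:ramp} tends to $1$.

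\emph{Part 2.} We may assume $\epsilon<1/2$. Suppose first that $\phi(-b)>\phi(0)$ for some $b>0$. Take $\bx=0$ and $\eta=1-\epsilon$. Let $f$ be an affine function with range $[a,b]$ on the ball of radius $\gamma$, where $0<a<b$, and let $\sH=\{0,f,-f\}$. For small $a$,
\[
\cC_{\tilde\phi}(-f,\bx,\eta)\ge\cC_{\tilde\phi}(f,\bx,\eta)=(1-\epsilon)\phi(a)+\epsilon\,\phi(-b)>\phi(0)=\cC_{\tilde\phi}(0,\bx,\eta).
\]
The minimizer is the zero function, whose regret is $1-\epsilon$. Otherwise, since $\phi$ is not a ramp, it is constant on $(-\infty,b]$ for some $b>0$. The three constant functions of $\sH=\{0,b,-b\}$ then have the same loss, and the zero function has regret $1$ at $\eta=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}, Proposition~\ref{prop:forced}, Theorem~\ref{thm:law} and Corollary~\ref{cor:relu}}
\label{app:positive}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
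We have $\lstar=2-2h_\rho(m_y)+h_\rho(m_{-y})$. Since $2p_y-p_{-y}=3p_y-1$,
\begin{equation}
\label{eq:Cstar}
\cC_{\lstar}(f,\bx,\eta)=2-\sum_z(3p_z-1)\,h_\rho(m_z(f,\bx)),
\end{equation}
and at most one term of the sum is non-zero. Let $y$ be a label with $p_y\ge1/2$, and let $q=p_{-y}$.

Suppose that $q\le1/3$, so that $\tau(\eta)=q$. If $\bx\notin\sX_y$, every regret is at most $p^*\le q$. If $\bx\in\sX_y$, then $\cC^*_{\lstar}<2$, whereas every hypothesis that is not $y$-robust has inner risk at least $2$. The near-minimizers are then $y$-robust and have regret $0$.

Suppose that $q>1/3$, so that $\tau(\eta)=1-2q$. If $\bx\notin\sX_{+1}\cup\sX_{-1}$, all regrets vanish. Otherwise $\cC^*_{\lstar}<2$, whereas non-robust hypotheses have inner risk $2$. The near-minimizers are then robust and have regret at most $p_y-q=1-2q$.

Finally, let $\sH$ be symmetric and write $M=M_{+1}(\bx)=M_{-1}(\bx)$. If $M\le0$, all regrets vanish, and if $\eta=1/2$, then $\tau(\eta)=0$. In the remaining case $q<1/2<p_y$, and a hypothesis that is not $y$-robust has inner risk at least
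\[
2-(3q-1)_+\,h_\rho(M)>2-(3p_y-1)\,h_\rho(M)\ge\cC^*_{\lstar}(\bx,\eta).
\]
The near-minimizers are thus $y$-robust and have regret $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
We treat $y=+1$; the other case is symmetric. The function $u(\eta)=\cC_\ell(f,\bx,\eta)-\cC_\ell(0,\bx,\eta)$ is affine. In the set $\{0,f\}$, the zero function has regret $\eta$. For $\eta>1/3$ it cannot be a minimizer, so $u(\eta)<0$. In the set formed by $f$ and a constant $-\epsilon<0$, the regret of $f$ is $1-2\eta>1/3$ whenever $\eta<1/3$. Hence $\cC_\ell(f,\bx,\eta)>\cC_\ell(-\epsilon,\bx,\eta)$, and letting $\epsilon\to0$ gives $u(\eta)\ge0$ for $\eta<1/3$. Therefore $u(1)<0$ and $u(1)+2u(0)=3u(1/3)=0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
If $\sH$ has a critical input, the result follows from Theorems~\ref{thm:lower} and~\ref{thm:universal}, since $\lstar$ is continuous. Assume that it has none. Let $Y(\bx)=\{y\colon\bx\in\sX_y\}$ and define
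\[
\mu(\bx)=\min_{y\in Y(\bx)}M_y(\bx)\quad\text{if }Y(\bx)\ne\emptyset,\qquad\mu(\bx)=0\quad\text{otherwise.}
\]
We claim that $\mu$ is continuous. Suppose that $Y(\bx_0)\neq\emptyset$. Near $\bx_0$, we have $Y(\bx)\supseteq Y(\bx_0)$ because the sets $\sX_y$ are open, and then $Y(\bx)=Y(\bx_0)$ because $\bx_0$ is not critical. So $\mu$ is locally a minimum of fixed continuous functions. If $Y(\bx_0)=\emptyset$, then $0\le\mu(\bx)\le\max_y(M_y(\bx))_+\to0$ as $\bx\to\bx_0$. This proves the claim, and so the loss
\[
\ell(f,\bx,y)=\mu(\bx)-\min\{\mu(\bx),(m_y(f,\bx))_+\}
\]
is continuous.

If $\mu(\bx)=0$, all regrets at $\bx$ vanish. Let $\mu(\bx)>0$. We have $\ell\ge\mu(\bx)\ell_\gamma$, hence $\cC_\ell\ge\mu(\bx)\,\cC_{\ell_\gamma}$. Choose $y\in Y(\bx)$ with $p_y=p^*$ and, by compactness, $f$ with $m_y(f,\bx)=M_y(\bx)\ge\mu(\bx)$. Its inner risk is $\mu(\bx)(1-p^*)$. It follows that $\cC^*_\ell=\mu(\bx)\,\cC^*_{\ell_\gamma}$, and therefore
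\begin{equation}
\label{eq:linear}
\mu(\bx)\,\Delta\cC_{\ell_\gamma}(f,\bx,\eta)\le\Delta\cC_\ell(f,\bx,\eta)\qquad\text{for all }f\in\sH.
\end{equation}
Thus $\ell$ is $\sH$-calibrated.
\end{proof}

\noindent\textbf{Extension to $k$ classes.}
Let the hypotheses take values in $\Rset^k$, replace $\eta$ by a probability vector $(p_1,\dots,p_k)$, and set
\[
m_y(f,\bx)=\inf_{\|\bx'-\bx\|\le\gamma}\Big(f_y(\bx')-\max_{z\ne y}f_z(\bx')\Big).
\]
Call $\bx_0$ critical if $\bx_0\in\sX_y$ and $\bx_0\in\overline{\sX_z}\setminus\sX_z$ for some labels $y$ and $z$. For compact sets and two labels, this agrees with the earlier definition. A hypothesis is still robust for at most one label, and \eqref{eq:regret} and Lemma~\ref{lem:compact} are unchanged. If there is no critical input, the proof above applies word for word.

If $\bx_0$ is critical, take $p_y=1/3$ and $p_z=2/3$. Either the defect at $\bx_0$ is $1/3$, or the near-minimizers there are $y$-robust. In the second case, exactly as in Theorem~\ref{thm:lower}, the near-minimizers at a close enough $\bx\in\sX_z$ are not $z$-robust and have regret at least $1/3$.

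For the upper bound, use the loss $2-3h_\rho(m_y)+\sum_zh_\rho(m_z)$, whose inner risk is again \eqref{eq:Cstar}. If $p^*\le1/3$, every regret is at most $1/3$. If $p^*>1/3$, the minimal inner risk is below $2$, so each near-minimizer is robust for some label $z$ with $p_z>1/3$. Its regret is either $0$ or $p^*-p_z\le1-2p_z<1/3$. Hence Theorem~\ref{thm:law} holds for every $k\ge2$.

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The first statement follows from Corollary~\ref{cor:examples} and Theorem~\ref{thm:law}. Let $\gamma<\rho\le G$. By \eqref{eq:Mg}, every input is distinguishing, so $p^*=\max\{\eta,1-\eta\}$. We have $\cC_{\phi_\rho}=1-\sum_yp_yh_\rho(yf(\bx))$. The values $f(\bx)=\pm G$ are attained by taking $\bw\cdot\bx\le0$, so $\cC^*_{\phi_\rho}=1-p^*$.

If $f$ is $y$-robust at $\bx$, then $\cC_{\phi_\rho}\ge1-p_y$, and $\Delta\cC_{\phi_\rho}\ge p^*-p_y=\Delta\cC_{\ell_\gamma}$. If $f$ is non-robust, it vanishes somewhere in the ball around $\bx$. As $f$ is $1$-Lipschitz, $|f(\bx)|\le\gamma$. Hence $\cC_{\phi_\rho}\ge1-p^*\gamma/\rho$, and $\Delta\cC_{\phi_\rho}\ge(1-\gamma/\rho)p^*=(1-\gamma/\rho)\Delta\cC_{\ell_\gamma}$.
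\end{proof}

\subsection{Proof of Theorem~\ref{thm:frostman} and Theorem~\ref{thm:cantor}}
\label{app:frostman}

We use Frostman's lemma \citep[Theorem~8.8]{mattila}: a compact set $E\subset\Rset$ has positive $\alpha$-dimensional Hausdorff measure if and only if it carries a non-zero finite Borel measure $\lambda$ with $\lambda(I)\le|I|^\alpha$ for every interval $I$.

\begin{proof}[Proof of Theorem~\ref{thm:frostman}]
A ramp $\phi$ defines a finite non-atomic measure $\lambda$ on $[0,\infty)$ by $\lambda([0,t])=\phi(0)-\phi(t)$, and $\lambda([0,t])>0$ for all $t>0$. Conversely, every such measure arises from the ramp $\phi(t)=\lambda((t,\infty))$. By Lemma~\ref{lem:ramp}, $\tilde\phi$ is calibrated if and only if $\lambda$ vanishes on the open interval between $M_{+1}(\bx)$ and $M_{-1}(\bx)$ for every distinguishing $\bx$. A union of open intervals equals the union of countably many of them. Calibration is therefore equivalent to $\lambda$ being carried by $Z_\sH$.

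\emph{Part 1.} If such a $\lambda$ exists, each $Z_\sH\cap[0,t]$ has positive mass for a non-atomic measure and is uncountable. Conversely, an uncountable compact subset of $\Rset$ contains a homeomorphic copy of the Cantor set, and so carries a non-atomic probability measure. Choose such a measure $\lambda_n$ on $Z_\sH\cap[0,1/n]$ for each $n\ge1$, and let $\lambda=\sum_n2^{-n}\lambda_n$.

\emph{Part 2.} If $\phi$ is $\alpha$-H\"older, a positive multiple of the restriction of $\lambda$ to $[0,t]$ satisfies the bound in Frostman's lemma. It is non-zero and carried by $Z_\sH\cap[0,t]$. Conversely, let $\lambda_n$ be the measure that the lemma provides on $Z_\sH\cap[0,1/n]$; its mass is at most $1$. Then $\lambda=\sum_n2^{-n}\lambda_n$ gives positive mass to every $[0,t]$ and satisfies $\lambda(I)\le|I|^\alpha$. The associated ramp is $\alpha$-H\"older.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cantor}]
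Let $\kappa=\min\{\gamma,1-\gamma\}$, and let $K\subset[0,\kappa]$ be a closed set containing $0$ and $\kappa$, to be chosen at the end.

\emph{Step 1: the function $g$.} Let $g_0$ be an odd non-decreasing $C^\infty$ function with $g_0(s)=s$ on $[-\kappa,\kappa]$, equal to a constant $A$ on $[2\gamma,\infty)$. Every closed subset of $\Rset$ is the zero set of a non-negative $C^\infty$ function. Let $\theta$ be such a function for $(-\infty,0]\cup K\cup[\kappa,\infty)$. It has compact support, so we may scale it to have $|\theta'|\le1/2$. Then $g=g_0+\theta$ is smooth, non-decreasing, and strictly increasing on $[0,\kappa]$.

\emph{Step 2: the balanced levels.} Write $u=\|\bx\|-\gamma$. By \eqref{eq:Mg} with $G=0$, both optimal margins are non-positive when $u\le0$. When $u\in(0,1-\gamma]$,
\[
M_{+1}(\bx)=g(u)>0,\qquad M_{-1}(\bx)=g_0(u)>0.
\]
Hence $\sX_{+1}=\sX_{-1}$ and there is no critical input. The levels that are not balanced form the union of the intervals $(u,g(u))$ over $u\in[0,\kappa]\setminus K$. Let $(a,b)$ be a component of $[0,\kappa]\setminus K$. For $u\in(a,b)$ we have $g(u)<g(b)=b$, so $(u,g(u))\subset(a,b)$. Each $t\in(a,b)$ satisfies $g(t)>t$, and so lies in $(u,g(u))$ for $u$ slightly smaller than $t$. Therefore $Z_{\sH_g}\cap[0,\kappa]=K$.

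\emph{Step 3: reduction to ramps.} Let $\phi$ be continuous, with $\tilde\phi$ calibrated for $\sH_g$. For $m\in[0,A]$, define
\[
\psi(m)=\tfrac12\max_{[m,A]}\phi+\tfrac12\max_{[-A,-m]}\phi.
\]
This function is non-increasing, and its modulus of continuity is at most that of $\phi$ on $[-A,A]$.

Fix a distinguishing $\bx$ and a label $y$. Consider $f=g(\bw\cdot{})$ with $y\,\bw\cdot\bx\ge\gamma$, which includes all $y$-robust hypotheses. Since $g(\pm s)=\pm A$ for $s\ge2\gamma$, the range of $yf$ on the ball around $\bx$ is $[m_y(f,\bx),A]$. Thus $\cC_{\tilde\phi}(f,\bx,1/2)=\psi(m_y(f,\bx))$, and the infimum of this quantity over $y$-robust hypotheses is $\psi(M_y(\bx))$.

When $p_y>1/2$, calibration forces the minimizers to be $y$-robust, so $\cC^*_{\tilde\phi}(\bx,\eta)$ equals the infimum of the inner risk over $y$-robust hypotheses. Both quantities are Lipschitz in $\eta$, because the loss is bounded. Letting $\eta\to1/2$ gives $\psi(M_y(\bx))=\cC^*_{\tilde\phi}(\bx,1/2)$ for both labels. Moreover, as $d\ge2$, there is a unit vector $\bw$ with $\bw\cdot\bx=\gamma$. The corresponding hypothesis has inner risk $\psi(0)$ and regret $1/2$ at $\eta=1/2$, so it is not a minimizer. We conclude that
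\[
\psi(M_{+1}(\bx))=\psi(M_{-1}(\bx))<\psi(0)\qquad\text{for every distinguishing }\bx.
\]
Since $M_{+1}$ takes arbitrarily small positive values, $t\mapsto\psi(\min\{(t)_+,A\})$ is a ramp. Its supremum-based loss is calibrated by Lemma~\ref{lem:ramp}, and it is $\alpha$-H\"older if $\phi$ is. The criteria of Theorem~\ref{thm:frostman} therefore apply, on this set $\sH_g$, to all continuous $\phi$.

\emph{Step 4: the choice of $K$.} The set $K=\{0,\kappa\}$ gives the first statement. For the second, let $K$ be the self-similar Cantor set in $[0,\kappa]$ made of two copies of itself scaled by $2^{-1/\alpha_0}$. Its $\alpha_0$-dimensional Hausdorff measure is positive and finite \citep[Section~4.10]{mattila}, and every $K\cap[0,t]$ with $t>0$ contains a scaled copy of $K$. These sets thus have positive $\alpha$-dimensional measure exactly when $\alpha\le\alpha_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
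\label{app:uniform}

\begin{proof}
\emph{Part 1.} The continuous functions $M_{\pm1}$ are positive on the compact set $\sX$, so both are at least some $\rho_0>0$. For $\rho\le\rho_0$, the derivation of \eqref{eq:linear} with the constant $\rho$ in place of $\mu(\bx)$ gives $\Delta\cC_{\ell_\gamma}\le\Delta\cC_{\tilde\phi_\rho}$, which implies uniform calibration.

Now let $\ell$ be continuous and not uniformly calibrated. There are $\epsilon>0$ and triples $(f_n,\bx_n,\eta_n)$ with regret at least $\epsilon$ and $\Delta\cC_\ell\to0$. Let $(f,\bx,\eta)$ be a limit point. By Lemma~\ref{lem:compact}, $\Delta\cC_\ell(f,\bx,\eta)=0$. Since $\cC^*_{\ell_\gamma}=\min\{\eta,1-\eta\}$ is continuous, the regret is upper semicontinuous in all three variables. It is therefore at least $\epsilon$ at $(f,\bx,\eta)$, and $\ell$ is not calibrated.

\emph{Part 2.} Let $\mathfrak F$ be the family in question, and let $\sH\in\mathfrak F$. By regularity, $\sH$ has a distinguishing input $\bx_1$, and by Part~1 it also has a non-distinguishing one. On the segment from $\bx_1$ to the latter, let $\bx_0$ be the first non-distinguishing point, and let $S=[\bx_1,\bx_0]$. Both optimal margins are non-negative on $S$, and $M_{-y}(\bx_0)=0$ for some label $y$.

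Let $0<c<M_{-y}(\bx_1)/2$, and let $\sH'$ be any compact set at Hausdorff distance less than $c$ from $\sH+yc$. Its optimal margins satisfy $|M'_y-(M_y+c)|<c$ and $|M'_{-y}-(M_{-y}-c)|<c$. Hence
\[
M'_y>0\ \text{ on }S,\qquad M'_{-y}(\bx_1)>0,\qquad M'_{-y}(\bx_0)<0.
\]
The first point of $S$ at which $M'_{-y}\le0$ is critical for $\sH'$. So $\sH'$ is regular and, by Theorem~\ref{thm:lower}, is not in $\mathfrak F$. As $c$ can be arbitrarily small, every neighborhood of every member of $\mathfrak F$ contains an open ball of regular sets that is disjoint from $\mathfrak F$. Thus $\mathfrak F$ is nowhere dense among regular compact sets.

\emph{Part 3.} The set $\Hlin$ is regular and symmetric, so $\tilde\phi_\rho$ is calibrated for it. Let $\ell$ be any continuous loss and let $\delta>0$. Take $\eta=1$, and let $\bw^*$ be the weight of a minimizer at the input $\gamma\be_1$, where $\be_1$ is a coordinate vector. By the continuity of $\Delta\cC_\ell$, the hypothesis with weight $\bw$ has excess inner risk less than $\delta$ at $t\be_1$ for all $(\bw,t)$ near $(\bw^*,\gamma)$. Since $d\ge2$, we can choose such a $\bw\ne\be_1$, and then such a $t>\gamma$ with $t\,\bw\cdot\be_1\le\gamma$. This hypothesis is not $(+1)$-robust at $t\be_1\in\sX_{+1}$, so its regret is $1$. Hence $\ell$ is not uniformly calibrated.
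\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}

\begin{proof}
\emph{Part 1.} Let the critical input lie in $\sX_y$, and choose $\eta$ with $p_y=\nu$, so that $\tau(\eta)=\nu$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:compact}, there are an input $\bx$ and a minimizer $f$ of $\cC_\ell(\cdot,\bx,\eta)$ with regret at least $\nu$. Take the distribution concentrated at $\bx$ with $\eta_\sP(\bx)=\eta$. Its risks are the inner risks at $(\bx,\eta)$, and both minimizability gaps vanish.

\emph{Part 2.} Since $\cM_{\lstar}=0$, the non-negative random variables $\Delta\cC_{\lstar}(f_n,X,\eta_\sP(X))$ tend to $0$ in mean. Pass to a subsequence along which $\cR_{\ell_\gamma}(f_n)$ tends to its upper limit and these variables tend to $0$ almost surely. By Theorem~\ref{thm:universal},
\[
\limsup_n\Delta\cC_{\ell_\gamma}(f_n,X,\eta_\sP(X))\le\tau(\eta_\sP(X))\qquad\text{almost surely.}
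\]
Because $\cM_{\ell_\gamma}\ge0$, we have $\cR_{\ell_\gamma}(f_n)-\cR^*_{\ell_\gamma}\le\E[\Delta\cC_{\ell_\gamma}(f_n,X,\eta_\sP(X))]$. Regrets are at most $1$, so the reverse Fatou lemma gives the result.
\end{proof}

\end{document}
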